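# Dyadic Posterior Sampling for Stochastic Games without Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent that plays a zero-sum stochastic game for $T$ steps, without resets, against an arbitrary opponent. The rules are known and may change with time. They are driven by $M$ unknown probability laws, each of which may be shared by any number of states and steps. We propose Dyadic-OPSRL, a polynomial-time algorithm that plans with poly-logarithmically many Dirichlet samples per law. If the optimal value functions have span at most $D$, then with high probability it collects the value of the game up to a regret of $\widetilde O(\sqrt{DMT})$. The bound holds for every $T$ and has no second-order term. It does not depend on the supports of the laws, and it is logarithmic in the numbers of states and actions. A lower bound matches it up to logarithmic factors. The main ingredient is a dyadic form of backward induction, which needs $O(\log T)$ folds of data where sample splitting needs $T$.

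## 1 Introduction

An agent that learns while it acts cannot always restart, and it is not always alone. Part of what happens to it is chance, which can be learned. Another part may be chosen by a competitor, or may come from effects that the model leaves out. Stochastic games (Shapley, 1953) describe this situation. In this paper we ask how much reward is lost by not knowing the laws of chance.

We model the environment as a game with $S$ states, in which the agent has $A$ actions and the opponent has $B$. Each transition draws an outcome from one of $M$ unknown laws and passes it through a known map. A tabular game has one law per state and pair of actions, so $M=SAB$. A system with i.i.d. disturbances has $M=1$, however large $S$ is.

Learning such games without resets goes back to R-MAX (Brafman and Tennenholtz, 2002). For tabular games, Wei et al. (2017) obtain regret of order $T^{2/3}$ under a diameter assumption and of order $\sqrt T$ under ergodicity. Jafarnia-Jahromi et al. (2021) bound the Bayesian regret of posterior sampling by $\widetilde O(DS\sqrt{ABT})$.

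More is known for Markov decision processes (MDPs), where there is no opponent. The optimal leading term has been reached with episodes (Azar et al., 2017; Zhang et al., 2021; Zhou et al., 2026) and without them (Boone and Zhang, 2024; Zamir et al., 2026). These bounds carry a second-order term that grows with the number of possible next states. Zhang et al. (2024) remove it when every stage of an episode has its own laws. Laws shared between states appear in factored MDPs (Chen et al., 2021) and in MDPs with exogenous inputs (Wan et al., 2024).

Our starting point is the OPSRL algorithm of Tiapkin et al. (2022b). They show that a few samples from an inflated Dirichlet posterior, with prior mass on a pseudo-state, give optimism whatever the size of the support. The reason is that a backup through sampled models is *monotone*, so it only has to be checked on one fixed function, $V^\star$. The support size returns in the other half of their proof, as a term $H^3S^2A$ for episodes of length $H$. They leave the setting without resets open.

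That other half must show that the computed values do not overfit the data. When one law serves many steps, the danger is real. Suppose that a state stores an outcome and pays a prize if this outcome recurs within $H$ steps. In a model built from $n\gg H$ observations, the prize comes with probability about $H/n$. Under a diffuse law it never comes. Giving each step its own data removes the illusion, but divides the sample size by the horizon.

We show that monotonicity also settles this half of the problem. We cut time into dyadic blocks and give each *scale* its own fold of data, with slightly more inflation at finer scales. A reference function then fits between a coarse computation and the finer ones that replace it. As a result, the computed values satisfy a Bellman inequality on held-out data at *every* state and step. This is what lets the agent face an opponent who decides where it goes.

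- We propose Dyadic-OPSRL and bound its regret by $\widetilde O(\sqrt{DMT})$ against any opponent, without resets and for all $T$ (Theorem 3.1). The rate is optimal (Proposition 3.2).
- We prove a deterministic comparison result for dyadic backward induction (Theorem 3.4), which uses only the monotonicity of the backups.
- We derive a bound $\widetilde O(\sqrt{DSABT})$ for average-reward tabular games. We also derive $\widetilde O(\sqrt{DkT})$ for $k$-dimensional Lipschitz control with an arbitrary unknown disturbance law (Section 4).

## 2 Setting

The sets $\mathcal S,\mathcal A,\mathcal B$ of states, agent actions and opponent actions have sizes $S,A,B$. The unknown laws $p_1,\dots,p_M$ live on a standard Borel space $\Xi$ of outcomes. For each step $t\in[T]$ and triple $z=(s,a,b)$, the agent knows:

- the index $c_t(z)\in[M]$ of the law in use;
- the next state $f_t(z,\xi)\in\mathcal S$ and the reward $r_t(z,\xi)\in[0,1]$ produced by each outcome $\xi$.

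**Value functions.** For a matrix $G$, let $\operatorname{val}G=\max_{\pi}\min_b\sum_a\pi(a)G(a,b)$, where $\pi$ ranges over distributions on $\mathcal A$. Set $V^\star_{T+1}=0$ and
$$V^\star_t(s)=\operatorname{val}_{a,b}\ \mathbb E_{\xi\sim p_{c_t(z)}}\big[r_t(z,\xi)+V^\star_{t+1}(f_t(z,\xi))\big].$$
We assume that the agent knows a number $D\ge1$ with $\max V^\star_t-\min V^\star_t\le D$ for all $t$. Without a bound on the span, one early irreversible choice could cost order $T$.

**Learning problem.** Play starts from a fixed state $s_1$. At step $t$ the agent chooses a distribution $\pi_t$. The opponent chooses $b_t$ knowing the laws, $\pi_t$ and the whole past, including the agent's past random draws. Then $a_t\sim\pi_t$ and $\xi_t\sim p_{c_t(z_t)}$ are drawn, where $z_t=(s_t,a_t,b_t)$. The agent observes $b_t$ and $\xi_t$, receives $R_t=r_t(z_t,\xi_t)$, and moves to $s_{t+1}=f_t(z_t,\xi_t)$.

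**Regret.** We compare the agent with what it could guarantee if it knew the laws:
$$\mathfrak R^T=V_1^\star(s_1)-\sum_{t=1}^TR_t .$$

**Batches and folds.** Let $d=\lfloor\log_2T\rfloor+1$. The observations of each law are grouped into consecutive batches. The $n$-th batch consists of $d+1$ folds of size $2^{n-1}$. For the last completed batch of law $c$, we write $m_c$ for the fold size and $q_{c,0},\dots,q_{c,d}$ for the empirical laws of the folds. If there is no such batch, $m_c=0$. The *pool* $\bar q_{c,\ell}$ is the average of $q_{c,0},\dots,q_{c,\ell}$.

**Additional notation.** The mean and standard deviation of a function $g$ under $p$ are $pg$ and $\sigma_p(g)$. The standard normal distribution function is $\Phi$. We use the span truncation $\operatorname{clip}V=\min\{V,\min V+D\}$ of Fruit et al. (2018).

## 3 Algorithm

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. The parameters are
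$$L=\log\frac{3SABMT}{\delta},\quad h=4D,\quad \eta=\frac1{40d},\quad n_0=\Big(\frac{80}{\eta}\Big)^2,\quad \kappa_0=C_0d^2L,\quad J=\lceil\kappa_0\rceil .$$

**Optimistic pseudo-outcome.** We add an artificial outcome $\xi_0$. For $V:\mathcal S\to\mathbb R$, define
$$g_{t,z}[V](\xi)=r_t(z,\xi)+V(f_t(z,\xi))-\min V,\qquad g_{t,z}[V](\xi_0)=h .$$
If $V$ has span at most $D$, this function maps $\Xi$ into $[0,h/2]$.

**Inflated posteriors.** Each law has an inflation $\kappa_c$, initially $\kappa_0$. For real $i$, put $\alpha_{c,i}=e^{i/d}m_c/\kappa_c$. Law $c$ is *active* if $\alpha_{c,0}\ge100n_0$. The posterior of fold $i$ is $\operatorname{Dir}(\alpha_{c,i}q_{c,i}+n_0\delta_{\xi_0})$. It gives parameter $\alpha_{c,i}/m_c$ to each observation of the fold and $n_0$ to $\xi_0$. Folds with a smaller index are therefore more inflated.

**Posterior backup.** For an active law, draw $w^1,\dots,w^J$ from the posterior of fold $i$. Let $U_{c,i}(g)$ be the $\lceil\Phi(-1)J\rceil$-th largest of $w^1g,\dots,w^Jg$. For an inactive law, set $U_{c,i}(g)=h$. The same samples serve all states and steps. The backup of fold $i$ is
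$$\mathcal T^i_tV=\operatorname{clip}\Big(s\mapsto\min V+\operatorname{val}_{a,b}U_{c_t(z),i}\big(g_{t,z}[V]\big)\Big).\tag{1}$$
The quantity $\min V+w^jg_{t,z}[V]$ is a fixed weighted average of terms $r+V(s')$ and of $\min V+h$. Hence $\mathcal T^i_t$ is monotone and commutes with the addition of constants.

**Dyadic backward induction.** The *level* $\ell(t)\in[d]$ of step $t$ is defined by requiring that $2^{\ell(t)-1}$ be the largest power of two dividing $t$. Put $t^+=\min\{t+2^{\ell(t)-1},T+1\}$, as in a Fenwick (1994) tree. Set $\overline V_{T+1}=0$ and
$$\overline V_t=\mathcal T^{\ell(t)}_t\,\mathcal T^{\ell(t)}_{t+1}\cdots\mathcal T^{\ell(t)}_{t^+-1}\,\overline V_{t^+}.\tag{2}$$
Binary expansions give two facts.

- **(F1)** If $t^+\le T$, then $\ell(t^+)>\ell(t)$. So $\overline V_{t^+}$ uses only folds of index above $\ell(t)$, and no $\overline V_t$ uses fold $0$.
- **(F2)** If $t<\tau<t^+$, then $\ell(\tau)<\ell(t)$ and $\tau^+\le t^+$.

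**Balance test.** Let $Q(p,\alpha,g)$ be the smallest $u\in[0,3h/4]$ such that
$$u=pg+\frac{n_0(h-u)}{\alpha}+\sqrt{\frac{p(g-u)^2}{\alpha}+\frac{n_0(h-u)^2}{\alpha^2}} .\tag{3}$$
This is a Gaussian approximation of the posterior quantile, and it is found by solving a quadratic equation. Put $Q_{c,\ell}(g)=Q(\bar q_{c,\ell},\alpha_{c,\ell-1/2},g)$ for an active law, and $Q_{c,\ell}(g)=h$ otherwise. Let $\mathcal R^\ell_t$ be the operator (1) with $Q_{c,\ell}$ in place of $U_{c,i}$.

For each $t$, with $\ell=\ell(t)$, define *reference functions* by
$$W^t_{t^+}=\overline V_{t^+},\qquad W^t_\tau=\mathcal R^\ell_\tau W^t_{\tau+1}\quad(t\le\tau<t^+).$$
The test requires, for all such $t,\tau$, all $z$ and all $0\le i<\ell$,
$$U_{c,\ell}(g)\le Q_{c,\ell}(g)\le U_{c,i}(g),\qquad\text{where } c=c_\tau(z),\ g=g_{\tau,z}[W^t_{\tau+1}].\tag{4}$$

> **Algorithm 1: Dyadic-OPSRL.** For $t=1,\dots,T$:
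>
> 1. If $t=1$ or a batch was completed at step $t-1$, repeat the following *round* until the test passes.
>    - Draw new posterior samples. Compute all the functions $\overline V$ and $W$.
>    - If an inequality in (4) fails, double $\kappa_c$ for the law $c$ of one failing inequality.
> 2. Let $\pi_t$ be a maximin strategy of the matrix $U_{c_t(z),0}(g_{t,z}[\overline V_{t+1}])$, where $z=(s_t,a,b)$.
> 3. Play $a_t\sim\pi_t$ and store $\xi_t$ with the observations of law $c_t(z_t)$.

### 3.1 Analysis

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every game as above and every opponent, Dyadic-OPSRL satisfies with probability at least $1-\delta$*
$$\mathfrak R^T\le C\,d^4\sqrt{D\,M\,L\,V_1^\star(s_1)}\ \le\ C\,d^4\sqrt{DMLT}.$$

The proof is sketched in Section 3.2 and given in Appendix B. The next result, proved in Appendix F, shows that the bound is tight up to logarithms and that a logarithm of the size of the game is needed.

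**Proposition 3.2.** *Let $M\ge9$, $K\ge2$ and $T>D\ge1$ be integers. For every agent there is an MDP with $M$ laws, two states, $(M-1)K$ actions and span at most $D$ on which*
$$\mathbb E\,\mathfrak R^T\ge C^{-1}\min\{T,\sqrt{DMT\log K}\}.$$

**Computational complexity.** A law completes at most $d$ batches. Its inflation doubles at most $d$ times, because an inactive law passes the test. There are thus at most $2Md+1$ rounds. Each costs $O(d^2T)$ backups, and each backup takes time polynomial in $S,A,B,J,T$. The algorithm never enumerates $\Xi$.

**Comparison with OPSRL.** We keep the pseudo-state prior, the inflation and the small number of samples. We replace the maximum over the samples by an order statistic, following the quantiles of Bayes-UCBVI (Tiapkin et al., 2022a). The level of optimism must be controlled within a factor $1+O(1/d)$, since a constant loss at each of the $d$ scales would be polynomial in $T$. The other changes are the recursion (2) and the test (4).

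### 3.2 Proof sketch

**Step 1. Comparing posterior backups.** Say that $q$ is *$\varepsilon$-close to $p$ along $g$* if
$$|qg-pg|\le\varepsilon\sigma_p(g)+\varepsilon^2h\quad\text{and}\quad|\sigma_q(g)-\sigma_p(g)|\le\varepsilon h .$$
For a fixed $g$, a sample of size $m$ achieves $\varepsilon$ of order $m^{-1/2}$, whatever the support. A small change of inflation absorbs such an error.

**Lemma 3.3** (proved in Appendix D). *Let $g:\Xi\to[0,h/2]$, $g(\xi_0)=h$ and $\alpha\ge100n_0$. Then $u=Q(p,\alpha,g)$ exists and*
$$pg\le u\le pg+2\sigma_p(g)/\sqrt\alpha+3n_0h/\alpha .\tag{5}$$
*Let $q$ be an empirical law that is $(\eta/\sqrt\alpha)$-close to $p$ along $g$. Let $U(g)$ be computed from $J$ samples of $\operatorname{Dir}(\alpha'q+n_0\delta_{\xi_0})$. Then:*

1. *if $\alpha'\ge e^{1/(2d)}\alpha$, then $U(g)\le u$ with probability at least $1-e^{-J\eta^2/50}$;*
2. *if $0<\alpha'\le e^{-1/(2d)}\alpha$, then $U(g)\ge u$ with probability at least $1-e^{-J\eta^2/50}$.*

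**Step 2. A Bellman inequality on held-out data.**

**Theorem 3.4.** *If the test (4) passes, then $\overline V_t\le\mathcal T^0_t\overline V_{t+1}$ at every state, for every $t\in[T]$.*

*Proof.* Fix $t$ and write $\ell=\ell(t)$ and $W=W^t$. Since val and clip are monotone, (4) gives
$$\mathcal T^\ell_\tau W_{\tau+1}\le W_\tau\le\mathcal T^i_\tau W_{\tau+1}\qquad(t\le\tau<t^+,\ 0\le i<\ell).$$
Iterating the left inequality in (2) yields $\overline V_t\le W_t$.

Next we show $\overline V_\tau\ge W_\tau$ for $t<\tau\le t^+$, by downward induction. Equality holds at $t^+$. For $\tau<t^+$, (F2) gives $i=\ell(\tau)<\ell$ and $\tau^+\le t^+$. Therefore
$$\overline V_\tau=\mathcal T^i_\tau\cdots\mathcal T^i_{\tau^+-1}\overline V_{\tau^+}\ge\mathcal T^i_\tau\cdots\mathcal T^i_{\tau^+-1}W_{\tau^+}\ge W_\tau .$$
We conclude that $\overline V_t\le W_t\le\mathcal T^0_tW_{t+1}\le\mathcal T^0_t\overline V_{t+1}$. ∎

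The function $\overline V_{t+1}$ does not use fold $0$, so this inequality transfers to the true laws.

**Step 3. The inflations stay small.** The function $W^t$ sees folds $0,\dots,\ell(t)$ only through their pool. Given the pool, these folds are random subsamples, so they are close to it along $W^t$.

This argument treats the sequence of batch sizes and inflations as fixed, although the opponent can influence it. That sequence has only $\widetilde O(M)$ bits, and the $M$ laws are independent. A union bound therefore costs $\widetilde O(1)$ per law *on average*. We borrow this way of counting from Zhang et al. (2024). It does not suffice alone, because Theorem 3.4 needs every law to behave. The test finds the exceptional laws and inflates only those.

**Step 4. Regret bound.** Optimism follows as for OPSRL, by checking the backups on $V^\star$. Each stretch between two plannings splits into at most $2d$ dyadic intervals. On each of them, the decrease of $V^\star$ along the trajectory is at most that of $\overline V$ plus $4D$. Step 2 and a supermartingale bound the decrease of $\overline V$ by the collected reward.

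## 4 Applications

**Average-reward games.** Take a stationary game with a gain $\gamma$ and a bias $v$ that satisfy $\gamma+v=\operatorname{val}\mathbb E[r+v(f)]$. Suppose that $v$ has span at most $D/2$. By induction, $V^\star_t-(T-t+1)\gamma-v$ lies in $[-\max v,-\min v]$. So $V_t^\star$ has span at most $D$, and $T\gamma\le V_1^\star(s_1)+D/2$.

**Corollary 4.1.** *Against any opponent and for every $T$, with probability at least $1-\delta$,*
$$T\gamma-\sum_{t=1}^TR_t=\widetilde O(\sqrt{DMT}).$$
*For a tabular game this is $\widetilde O(\sqrt{DSABT})$.*

**Continuous control.** The opponent is useful even when there is no competitor, because it can play the discretization error. Consider $y_{t+1}=F(y_t,a_t,\xi_t)$ on $[0,1]^k$, with finitely many actions and rewards $r(y,a,\xi)\in[0,1]$. The maps $F,r$ are known, and the $\xi_t$ are i.i.d. with an arbitrary unknown law.

**Corollary 4.2.** *Suppose that $F$, $r$ and the optimal value functions $v^\star_t$ are $\Lambda$-Lipschitz in $y$ for the sup norm, with $\Lambda\ge1$ known. Suppose also that each $v_t^\star$ has span at most $D$. Then regret $\widetilde O(\sqrt{DkT})$ is achievable with probability $1-\delta$, with only logarithmic dependence on $\Lambda$ and $A$.*

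*Proof.* Let $[y]$ be a grid point within $\epsilon=1/(T\Lambda(\Lambda+3))$ of $y$. Define a game of $2T$ steps on the grid. From $s$, the agent earns $r(s,a,\xi)$ and moves to $[F(s,a,\xi)]$. The opponent then moves to any grid point within $(\Lambda+2)\epsilon$, with zero reward and a dummy law.

The sequence $[y_t]$ is produced by one strategy of this opponent. The total rewards of the game and of the system differ by at most $T\Lambda\epsilon\le1$. By backward induction, the value functions differ by at most $T\Lambda(\Lambda+3)\epsilon=1$. Apply Theorem 3.1 with span $D+2$, $M=2$ and $\log(SB)=O(k\log(2\Lambda T))$. ∎

**Episodic problems.** A reset is a particular transition, so $K$ episodes of length $H$ are covered with $T=HK$ and $D=H$. In the setting of Tiapkin et al. (2022b), $M=HSA$ and the bound is $\widetilde O(\sqrt{H^3SAK})$ for all $K$. This is the rate that Zhang et al. (2024) obtain with bonuses.

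## 5 Conclusion

Up to logarithms, each unknown law costs as much as one unknown number. This remains true when the law is reused throughout a single trajectory that an opponent helps to steer.

The result has limits. The span bound $D$ must be known, and the benchmark is the value of the game rather than the best response to a weak opponent. The running time is polynomial in $S$, not in $\log S$. The constants and the power of $\log T$ are far too large for practical use. It would be interesting to adapt to $D$, and to treat outcomes that are only partly observed.

# Appendix

## A Notation

The letter $C$ denotes absolute constants, which may change from line to line. Those in Section B.1 do not depend on $C_0$.

We draw in advance an infinite i.i.d. stream for each law. The $n$-th use of a law returns the $n$-th element of its stream. The posterior samples for round $k$, law $c$ and fold $i$ are a function of that fold, of $\alpha_{c,i}$, and of an independent seed indexed by $(k,c,i)$.

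An *epoch* is the stretch of steps from one execution of the loop in line 1 to the next. There are at most $Md+1$ epochs. The expectation $\mathbb E_t$ is conditional on everything that has happened before $a_t$ and $\xi_t$ are drawn, including $b_t$.

If $q$ is the empirical law of $m$ points, its *discrepancy* is $\Delta(q,p,g)=m\varepsilon^2$, where $\varepsilon$ is the least number for which $q$ is $\varepsilon$-close to $p$ along $g$. The closeness hypothesis of Lemma 3.3 then reads $\Delta\le\eta^2m/\alpha$. For $i\le d+1/2$ we have $\alpha_{c,i}\le5m_c/\kappa_c$. So for $\alpha=\alpha_{c,i}$ the hypothesis holds whenever
$$\Delta\le\eta^2\kappa_c/5.\tag{6}$$

## B Proof of the regret bound

### B.1 Concentration events

A *schedule* is a sequence of symbols "law $c$ completes a batch" or "$\kappa_c$ doubles", in which each symbol occurs at most $d$ times. There are at most $(2M+1)^{2Md}$ schedules, and every run follows one of them. The first $k-1$ symbols determine the batches and inflations of round $k$. For a fixed schedule, the streams and seeds thus define the functions $\overline V$ and $W$ of each round, whether or not the run follows that schedule.

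For a fixed schedule, define
$$Z_{c,0}=\max\Delta\big(q_{c,0},p_c,g_{t,z}[\overline V_{t+1}]\big),\qquad Z_{c,\ell}=\max\Delta\big(q_{c,i},\bar q_{c,\ell},g_{\tau,z}[W^t_{\tau+1}]\big)\quad(\ell\in[d]).$$
Both maxima range over the rounds in which $c$ is active. The first also ranges over $(t,z)$ with $c_t(z)=c$. The second also ranges over $t$ of level $\ell$, $\tau\in[t,t^+)$, $z$ with $c_\tau(z)=c$, and $0\le i\le\ell$. An empty maximum is zero.

**Lemma B.1.** *With probability at least $1-2\delta/5$, both of the following hold.*

1. *We have $\Delta(q,p_c,g_{t,z}[V^\star_{t+1}])\le CL$ for all $t,z$ and every fold $q$ of the first $d$ batches of $c=c_t(z)$.*
2. *We have $\sum_cZ_{c,\ell}\le CMdL$ for every schedule and every $0\le\ell\le d$.*

*Proof.* The first claim follows from Lemma C.1 and a union bound.

For the second, fix a schedule and $\ell\ge1$. Condition on the seeds, on all folds of index above $\ell$, and on the unordered union of folds $0,\dots,\ell$ of every batch. By (F1), the functions $W^t$ with $\ell(t)=\ell$ are then fixed in all rounds. By exchangeability, each union is divided into folds uniformly at random, independently across batches and laws. Hence $Z_{1,\ell},\dots,Z_{M,\ell}$ are conditionally independent.

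For $\ell=0$, condition instead on the seeds and on all folds of positive index. This fixes all the functions $\overline V$. The folds of index $0$ remain independent i.i.d. samples.

In both cases $Z_{c,\ell}$ is a maximum of at most $e^{CL}$ discrepancies, and Lemma C.1 applies to each. So, conditionally, $\mathbb P(Z_{c,\ell}>9y)\le4e^{CL-y}$, and therefore $\mathbb Ee^{Z_{c,\ell}/18}\le e^{CL}$. Independence and Markov's inequality give
$$\mathbb P\Big(\sum_cZ_{c,\ell}>18(CML+y)\Big)\le e^{-y}.$$
Take $y=2Md\log(2M+1)+\log(5(d+1)/\delta)$, and sum over schedules and $\ell$. ∎

We next control the posterior samples. In each round of the run, and for each active law $c$, we use Lemma 3.3 in three ways.

- **(a)** For the inequalities (4), with $p=\bar q_{c,\ell}$ and $\alpha=\alpha_{c,\ell-1/2}$.
- **(b)** To bound $U_{c,i}(g_{t,z}[V^\star_{t+1}])$ from below, for all $i$, with $p=p_c$ and $\alpha=\alpha_{c,d+1/2}$.
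- **(c)** To bound $U_{c,0}(g)$ from above for $g=g_{t,z}[\overline V_{t+1}]$, with $p=p_c$ and
$$\alpha=\alpha(t,z):=\min\big\{\alpha_{c,-1/2},\ \eta^2m_c/\Delta(q_{c,0},p_c,g)\big\},$$
provided that $\alpha(t,z)\ge100n_0$.

Reveal the samples of the round in the order of folds $d,d-1,\dots,0$. By (F1), in each use the objects $g,p,q,\alpha$ are determined before the relevant samples are revealed. There are at most $e^{CL}$ uses in total. So if $C_0$ is large, then with probability at least $1-\delta/5$ the conclusion of Lemma 3.3 holds in every use whose closeness hypothesis holds.

Let $\mathcal G$ be the intersection of this event with that of Lemma B.1. From now on, $Z_{c,\ell}$ refers to the schedule of the run.

### B.2 Optimism and one-step error

**Lemma B.2.** *On $\mathcal G$, in every round, the numbers $e_t=\min_s(\overline V_t-V^\star_t)(s)$ satisfy $e_t\ge e_{t^+}$.*

*Proof.* Since $\kappa_c\ge C_0d^2L$, the first part of Lemma B.1 implies (6) for use (b). With (5), we get $U_{c,i}(g)\ge p_cg$ for $g=g_{t,z}[V^\star_{t+1}]$ and $c=c_t(z)$. This also holds for inactive laws. The map clip is monotone and fixes $V^\star_t$, so $\mathcal T^i_tV^\star_{t+1}\ge V^\star_t$ for all $i,t$. Now apply the operators in (2) to the inequality $\overline V_{t^+}\ge V^\star_{t^+}+e_{t^+}$. ∎

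In the epoch that contains $t$, put $\rho_t(z)=\min\{1,100n_0/\alpha(t,z)\}$ if $c_t(z)$ is active, and $\rho_t(z)=1$ otherwise.

**Lemma B.3.** *On $\mathcal G$, for all $t$ and $z$, with $c=c_t(z)$ and $g=g_{t,z}[\overline V_{t+1}]$,*
$$U_{c,0}(g)\le p_cg+\sigma_{p_c}(g)\sqrt{\rho_t(z)}+h\rho_t(z).\tag{7}$$
*Moreover, $\sum_t\rho_t(z_t)\le CMLd^8$.*

*Proof.* If $\rho_t(z)=1$, then (7) follows from $U_{c,0}(g)\le h$. Otherwise it follows from use (c) and (5).

By use (a) and (6), an inequality of level $\ell$ can fail for law $c$ only if $\kappa_c<5Z_{c,\ell}/\eta^2$. The final inflations therefore satisfy
$$\sum_c\kappa_c\le M\kappa_0+\frac{10}{\eta^2}\sum_{\ell=1}^d\sum_cZ_{c,\ell}\le CMLd^4 .$$
While the fold size of law $c$ is $m\ge1$, we have $\rho_t(z)\le100n_0(2\kappa_c+Z_{c,0}/\eta^2)/m$, whether or not $c$ is active. The law is used at most $2m(d+1)$ times during that period, and there are at most $d$ such periods. It is used at most $d+1$ times with $m_c=0$. Thus
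$$\sum_t\rho_t(z_t)\le M(d+1)+Cd^2n_0\sum_c\big(\kappa_c+d^2Z_{c,0}\big)\le CMLd^8.\qquad∎$$

### B.3 Proof of Theorem 3.1

Let $\Gamma=MLd^8$ and $\bar\rho_t=\mathbb E_t\rho_t(z_t)$. Since $\rho_t\in[0,1]$, we have $\mathbb E_te^{-\rho_t(z_t)}\le e^{-\bar\rho_t/2}$. So with probability at least $1-\delta/5$,
$$\sum_t\bar\rho_t\le2\sum_t\rho_t(z_t)+2\log(5/\delta).$$
Fix $\lambda\in(0,\lambda_0]$, with $\lambda_0$ as in Lemma E.1. We work on the intersection of this event, of $\mathcal G$, and of the event of Lemma E.1. It has probability at least $1-\delta$, and on it $\sum_t\bar\rho_t\le C\Gamma$.

Split each epoch into at most $2d$ intervals of the form $[t,w)$, where $w=t+2^i$ and $2^i$ divides $t$. This gives at most $4Md^2$ intervals in all. Consider one of them, with the functions $\overline V$ of its epoch.

Starting from $t+1$, the map $\tau\mapsto\tau^+$ visits $t+2,t+4,\dots,w$. Lemma B.2 thus gives $e_{t+1}\ge e_w$. The function $\overline V_w-V_w^\star$ has span at most $2D$, so
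$$V^\star_{t+1}(s_{t+1})\le\overline V_{t+1}(s_{t+1})-e_w,\qquad V^\star_w(s_w)\ge\overline V_w(s_w)-e_w-2D .$$
Also $V^\star_t(s_t)\le V^\star_{t+1}(s_{t+1})+2D$. Together these give
$$V^\star_t(s_t)-V^\star_w(s_w)\le\overline V_{t+1}(s_{t+1})-\overline V_w(s_w)+4D .$$
Apply Lemma E.1 to $[t+1,w)$ and sum over all the intervals. The left side telescopes, and we obtain
$$V_1^\star(s_1)\le(1+C\lambda)\sum_tR_t+CD\Gamma/\lambda .$$

We may assume $\sum_tR_t\le V^\star_1(s_1)$, so $\mathfrak R^T\le C\lambda V_1^\star(s_1)+CD\Gamma/\lambda$. If $V_1^\star(s_1)\ge D\Gamma/\lambda_0^2$, take the deterministic value $\lambda=\sqrt{D\Gamma/V_1^\star(s_1)}$. Otherwise, $\mathfrak R^T\le V_1^\star(s_1)\le\lambda_0^{-1}\sqrt{D\Gamma V_1^\star(s_1)}$ holds surely. ∎

## C Deviation inequality

**Lemma C.1.** *Fix $g:\Xi\to[0,h/2]$. Let $q$ be the empirical law of $m$ i.i.d. draws from $p$, or of $m$ draws without replacement from a population with empirical law $p$. Then $\mathbb P(\Delta(q,p,g)>9y)\le4e^{-y}$ for all $y>0$.*

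*Proof.* Write $\sigma=\sigma_p(g)$ and $\varepsilon=\sqrt{y/m}$. The case $\varepsilon>1$ is trivial.

Bernstein's inequality holds in both sampling schemes. Indeed, sampling without replacement does not increase the expectation of a continuous convex function of the sum (Hoeffding, 1963, Theorem 4). Apply it to $g$ and to $\varphi=(g-pg)^2$, whose variance is at most $h^2\sigma^2/4$. With probability at least $1-4e^{-y}$,
$$|qg-pg|\le\sqrt2\,\sigma\varepsilon+h\varepsilon^2/3,\qquad|q\varphi-\sigma^2|\le h\sigma\varepsilon+h^2\varepsilon^2 .$$
Treating the cases $\sigma\ge h\varepsilon$ and $\sigma<h\varepsilon$ separately, the second bound gives $|\sqrt{q\varphi}-\sigma|\le2h\varepsilon$. Since $\sigma_q(g)^2=q\varphi-(qg-pg)^2$ and $\sigma\le h/4$, we also have $|\sigma_q(g)-\sqrt{q\varphi}|\le|qg-pg|\le h\varepsilon$. So $q$ is $3\varepsilon$-close to $p$ along $g$. ∎

## D Gaussian approximation of the posterior backup

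Belomestny et al. (2023) give two-sided Gaussian bounds for Dirichlet sums that extend into the tails. We need only one central quantile, so the Berry–Esseen inequality is enough. Agrawal and Jia (2017) also use that inequality for Dirichlet posteriors. Here infinite divisibility and the pseudo-outcome make the error independent of the support.

*Proof of Lemma 3.3.* **Existence and size of $u$.** The left side of (3) is smaller than the right side at $u=0$. It is larger at $u=3h/4$, because $pg\le h/2$ and $\alpha\ge100n_0$. So $u$ exists, and $x=u-pg\ge0$. Using $p(g-u)^2=\sigma_p(g)^2+x^2$ in (3) gives
$$x\le2n_0h/\alpha+\sigma_p(g)/\sqrt\alpha+x/10,$$
which implies (5).

**Normal approximation.** Keep this $u$ fixed, and define
$$\nu(q,\alpha')=\sqrt{\frac{q(g-u)^2}{\alpha'}+\frac{n_0(h-u)^2}{\alpha'^2}},\qquad\zeta(q,\alpha')=\frac{u-qg-n_0(h-u)/\alpha'}{\nu(q,\alpha')}.$$
Equation (3) says that $\zeta(p,\alpha)=1$.

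A posterior sample $w$ is a normalized vector of independent variables $G_k\sim\operatorname{Gamma}(\theta_k)$, where the $\theta_k$ are the Dirichlet parameters. Let $y_k$ be the value of $g-u$ at the $k$-th atom. Then $wg\ge u$ exactly when $Y=\sum_ky_kG_k\ge0$. The variable $Y$ has a continuous law, and $\mathbb EY/\sqrt{\operatorname{Var}Y}=-\zeta(q,\alpha')$. Also $\operatorname{Var}Y=\sum_k\theta_ky_k^2\ge n_0h^2/16$.

Split each $G_k$ into $n$ independent $\operatorname{Gamma}(\theta)$ variables, with $\theta=\theta_k/n$. Each has centered third absolute moment at most $\theta(\theta+1)(\theta+2)+\theta^3$. Apply the Berry–Esseen inequality for independent summands, whose constant is below $1$ (Shevtsova, 2010), and let $n\to\infty$. We get
$$\big|\mathbb P(wg\ge u)-\Phi(-\zeta(q,\alpha'))\big|\le\frac{2\sum_k\theta_k|y_k|^3}{(\operatorname{Var}Y)^{3/2}}\le\frac{8}{\sqrt{n_0}}=\frac\eta{10}.\tag{8}$$

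**Change of law and of inflation.** Let $\nu=\nu(p,\alpha)$ and $\varepsilon=\eta/\sqrt\alpha$. We have $\sigma_p(g)/\sqrt\alpha\le\nu$ and $h/\alpha\le4\nu/\sqrt{n_0}\le\nu/2$. Closeness then gives $|qg-pg|\le2\eta\nu$, and also $|qg-pg|\le\varepsilon h$. By the triangle inequality for the Euclidean norm,
$$|\nu(q,\alpha)-\nu|\le\frac{|\sigma_q(g)-\sigma_p(g)|+|qg-pg|}{\sqrt\alpha}\le\frac{2\varepsilon h}{\sqrt\alpha}\le\eta\nu .$$

Note that $1/(2d)=20\eta$. If $\alpha'\ge e^{20\eta}\alpha$, the numerator of $\zeta(q,\alpha')$ is at least $(1-2\eta)\nu$ and its denominator is at most $e^{-10\eta}(1+\eta)\nu$. Hence $\zeta(q,\alpha')\ge1+\eta$. If $\alpha'\le e^{-20\eta}\alpha$, the numerator is at most $(1+2\eta)\nu$ and the denominator is at least $e^{10\eta}(1-\eta)\nu$. Hence $\zeta(q,\alpha')\le1-\eta$.

The normal density exceeds $1/5$ on $[1-\eta,1+\eta]$. By (8), $\mathbb P(wg\ge u)$ is at most $\Phi(-1)-\eta/10$ in the first case and at least $\Phi(-1)+\eta/10$ in the second. Finally, $U(g)\ge u$ exactly when at least $\Phi(-1)J$ of the samples satisfy $w^jg\ge u$. Hoeffding's inequality gives both claims. ∎

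## E Technical lemma

The next lemma takes the place of the law of total variance. The usual argument does not apply directly, because $\min\overline V_t$ need not be monotone in $t$.

**Lemma E.1.** *Let $C_1=10^4$, $\lambda_0=1/(16C_1)$ and $\lambda\in(0,\lambda_0]$. With probability at least $1-\delta/5$ the following is true. If (7) holds at all steps, then for every interval $[t_1,t_2)$ contained in an epoch, with the functions $\overline V$ of that epoch,*
$$\overline V_{t_1}(s_{t_1})-\overline V_{t_2}(s_{t_2})\le(1+9C_1\lambda)\sum_{t=t_1}^{t_2-1}R_t+\frac D\lambda\Big(8\sum_{t=t_1}^{t_2-1}\bar\rho_t+CL\Big).$$

*Proof.* Divide all rewards and values by $D$. Within an epoch, write
$$X_t=\overline V_t(s_t),\qquad\mu_t=\min\overline V_t,\qquad Y_t=R_t+X_{t+1}-X_t .$$
Then $X_t\in[\mu_t,\mu_t+1]$, and the whole sequence $(\mu_t)$ is known when the epoch starts. Theorem 3.4 gives $X_t\le\mu_{t+1}+4$, so $Y_t\ge-4$.

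**Drift.** By Theorem 3.4 and the choice of $\pi_t$, whatever $b_t$ is,
$$X_t\le\mu_{t+1}+\sum_a\pi_t(a)\,U_{c_t(z),0}\big(g_{t,z}[\overline V_{t+1}]\big),\qquad z=(s_t,a,b_t).$$
Insert (7) and use $\sigma\sqrt\rho\le\lambda\sigma^2+\rho/(4\lambda)$. The average of the variances over $a$ is at most $\mathbb E_tY_t^2$. Therefore
$$\mathbb E_t\big[Y_t+\lambda Y_t^2\big]\ge-5\bar\rho_t/\lambda.\tag{9}$$

**A bounded convex correction.** Let $\tau_0$ be the first step of the epoch. Let $\tau_{k+1}$ be the first $t>\tau_k$ with $|\mu_t-\mu_{\tau_k}|>1$. Let $\omega_k$ be the sign of $\mu_{\tau_{k+1}}-\mu_{\tau_k}$, or $1$ if there is no such time. These are all known when the epoch starts. For $\tau_k\le t<\tau_{k+1}$, put
$$\Psi_t=\exp\big(-\omega_k(X_t-X_{\tau_k})\big)\in[1/8,8].$$
We have $\Psi_{t+1}\ge\Psi_te^{-\omega_k(X_{t+1}-X_t)}$. This is an equality unless $t+1=\tau_{k+1}$. In that case the left side is $1$ and the right side is below $1$.

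Now use the two elementary inequalities
$$e^x\ge1+x+\tfrac13\min\{x^2,1\},\qquad\min\{Y_t^2,1\}\le2\min\{(X_{t+1}-X_t)^2,1\}+2R_t .$$
They give $\Psi_{t+1}-\Psi_t+9R_t\ge-\omega_k\Psi_tY_t+\min\{Y_t^2,1\}/48$. Hence
$$I_t:=Y_t+C_1\lambda(\Psi_{t+1}-\Psi_t+9R_t)\ \ge\ \beta_tY_t+\frac{C_1\lambda}{48}\min\{Y_t^2,1\}.$$
Here $\beta_t=1-C_1\lambda\omega_k\Psi_t\in[1/2,3/2]$ is known before $a_t$ is drawn.

**Supermartingale.** We claim that $\mathbb E_te^{-\lambda I_t}\le e^{8\bar\rho_t}$ whenever (7) holds at step $t$. If $\mu_{t+1}\ge X_t$, then $Y_t\ge0$ and $I_t\ge0$, so the claim is clear.

Otherwise $Y_t\in[-4,2]$, and $\min\{Y_t^2,1\}\ge Y_t^2/16$. Put $x=\lambda\beta_t(Y_t+\lambda Y_t^2)$. Then $|x|\le3\lambda|Y_t|\le1/2$ and
$$x+x^2\le\lambda\beta_tY_t+10.5\,\lambda^2Y_t^2\le\lambda I_t .$$
So $e^{-\lambda I_t}\le e^{-x-x^2}\le1-x$, and (9) proves the claim.

Whether (7) holds at step $t$ for all $z$ is determined before $a_t$ is drawn. Redefine $I_t=0$ when it does not, so that the claim holds at every step. By Markov's inequality and a union bound over $(t_1,t_2)$, with probability at least $1-\delta/5$ every interval satisfies
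$$\lambda\sum I_t\ge-8\sum\bar\rho_t-\log(5T^2/\delta).$$
If (7) always holds, then within an epoch the sum telescopes:
$$\sum I_t\le X_{t_2}-X_{t_1}+(1+9C_1\lambda)\sum R_t+8C_1\lambda .$$
Combine the last two displays and restore the factor $D$. ∎

## F Proof of Proposition 3.2

We embed a bandit with groups of arms, of the kind studied by Chen et al. (2024). Let $G=M-1$. Each of $G$ laws produces $K$ independent bits, and the remaining law is a dummy.

Time is divided into $n=\lfloor T/(D+1)\rfloor$ cycles, and leftover steps carry no reward. At the start of a cycle the agent picks a pair $(c,k)$, and the state becomes bit $k$ of a draw from law $c$. During the next $D$ steps the state is frozen, the dummy law is used, and the reward equals the state. The span is at most $D$.

Under $P_0$ all bits are fair. Under $P_{c,k}$, bit $k$ of law $c$ has mean $1/2+\epsilon$ instead, where
$$\epsilon^2=\min\Big\{\frac14,\ \frac{G\log(1+K/4)}{16n}\Big\}.$$
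Some law $c$ is used at most $n/G$ times in expectation under $P_0$. Let $E$ be the event that it is used at most $m=\lfloor4n/G\rfloor\le n/2$ times. Then $P_0(E)\ge3/4$, and $E$ depends on the stream of $c$ only through its first $m$ elements.

On those elements, the $\chi^2$-divergence of the mixture $K^{-1}\sum_kP_{c,k}$ from $P_0$ is
$$\frac{(1+4\epsilon^2)^m-1}{K}\le\frac14 .$$
Their total variation distance is therefore at most $1/4$, so $P_{c,k}(E)\ge1/2$ for some $k$.

Under this law, each cycle in which the agent does not pick $(c,k)$ costs $D\epsilon$ in expectation. Hence $\mathbb E\,\mathfrak R^T\ge D\epsilon n/4$. Since $Dn\ge T/4$, this is at least $C^{-1}\min\{T,\sqrt{DMT\log K}\}$. ∎
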